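\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand\abf{\mathbf{a}}
\newcommand\bbf{\mathbf{b}}
\newcommand\cbf{\mathbf{c}}
\newcommand\dbf{\mathbf{d}}
\newcommand\ebf{\mathbf{e}}
\newcommand\mbf{\mathbf{m}}
\newcommand\obf{\mathbf{o}}
\newcommand\pbf{\mathbf{p}}
\newcommand\qbf{\mathbf{q}}
\newcommand\ubf{\mathbf{u}}
\newcommand\vbf{\mathbf{v}}
\newcommand\wbf{\mathbf{w}}
\newcommand\xbf{\mathbf{x}}
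\newcommand\ybf{\mathbf{y}}
\newcommand\zbf{\mathbf{z}}
\newcommand\Abf{\mathbf{A}}
\newcommand\Fbf{\mathbf{F}}
\newcommand\Ibf{\mathbf{I}}
\newcommand\Kbf{\mathbf{K}}
\newcommand\Rbf{\mathbf{R}}
\newcommand\Tbf{\mathbf{T}}
\newcommand\Vbf{\mathbf{V}}
\newcommand\Xbf{\mathbf{X}}
\newcommand\phib{\boldsymbol{\phi}}
\newcommand\pib{\boldsymbol{\pi}}
\newcommand\nub{\boldsymbol{\nu}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximating Centralized Equitable Dispatch with Non-Monotone Local DER Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well distributed energy resources (DERs) can be coordinated by static Volt/Watt and Volt/Var curves that read only the local voltage and demand. We consider a linearized radial feeder with generic line impedances, constant loads in a compact set, and the standard incremental update with a small step size. We prove that non-monotone curves can enforce any feasible open specification on the joint DER measurements and injections. For every load some stable equilibrium meets the specification, and for almost every load all stable equilibria do. From a random start with a density, the system converges to an equilibrium that meets it with probability as close to one as desired. Local curves therefore come arbitrarily close to the expected steady-state cost of the best centralized controller with the same sensors, equity terms included. With small sensor noise, a second construction eventually enforces the specification under nonlinear power flow with positive, positive definite reactive sensitivities. Conversely, if unmetered loads perturb the voltages in all directions, no design with a unique equilibrium can approximate an equitable dispatch that responds to those loads. The constructions are existence results and give no practical bound on the convergence time.
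\end{abstract}

\begin{IEEEkeywords}
DER Control; Equitable Control; Non-Monotone Equilibrium Functions; Optimality Gap.
\end{IEEEkeywords}

\section{Introduction}

Most inverters in distribution networks act on their own measurements, while the goals of the operator concern all of them at once. Equity is the clearest example: whether one unit curtails its fair share depends on what the others curtail. It is widely accepted that static local curves must therefore fall short of a centralized optimal power flow (OPF) solver, however well they are trained. This paper shows that locality alone does not cause such a steady-state gap, whereas the requirement of a unique equilibrium does.

\subsubsection*{Literature Review}
Monotone Volt/Var curves solve a convex program whose form is dictated by the network~\cite{zhou}. A broad class of local laws, including the usual ones, can fail to meet feasible voltage limits~\cite{bolognani}. Curves learned from OPF data reduce the gap while retaining global stability~\cite{learning,constraints}. Yuan, Cavraro, Zamzam, and Cort\'es~\cite{source} let both power injections depend on the local voltage and demand, and add an equity penalty to the training loss. They certify a unique, globally stable equilibrium for non-increasing curves, under a slope bound that tightens as the $R/X$ ratios become less uniform. They leave open what is gained by dropping monotonicity. Later work enlarges the admissible class by adding communication links~\cite{arbitrary,pantazis}.

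It is classical that control actions can carry information~\cite{witsenhausen}, for instance in their low-order digits~\cite{sandell}. Power talk uses this idea in microgrids through a slotted protocol~\cite{powertalk}. Trial-and-error learning reaches efficient outcomes using agents with internal states~\cite{marden}. The controllers of~\cite{source} run no protocol and have no state that their curves can read, and unmetered loads mask the digits of their voltages. We borrow from~\cite{marden}, and from Ashby's homeostat~\cite{ashby}, the idea of a search that stops only at a stable configuration. To our knowledge, it was not known that static curves can make stability coincide with network-wide agreement.

\subsubsection*{Statement of Contributions}
We keep the information pattern and update rule of~\cite{source}, with constant loads and a small step size. First, on generic linearized feeders we construct curves whose stable equilibria meet any given feasible open specification for almost every load, and we prove convergence with high probability (Theorem~\ref{thm:main}). The steady-state gap to a centralized controller with the same sensors then has infimum zero (Corollary~\ref{cor:gap}). The key step encodes a label in the \emph{slopes} of each DER, so that an equilibrium is stable exactly when all labels agree. It uses both power injections and non-uniform $R/X$ ratios, the feature that restricts the design in~\cite{source}. Second, for a class of nonlinear power flow models with small sensor noise, we show that the specification can be made to hold from some time on, almost surely (Theorem~\ref{thm:ac}). Third, under sufficiently rich unmetered loads, we show that equal sharing of a load-dependent target among $C$ DERs to accuracy $\eta$ requires on the order of $\eta^{1-C}$ equilibria or more, whatever Lipschitz curves are used (Theorem~\ref{thm:converse}).

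\subsubsection*{Notation}
Vectors and matrices are in boldface, and $\ebf_n$ is the $n$-th unit vector. Complex numbers are treated as real pairs. We write $\|\cdot\|$ for the maximum norm, which is used for balls and distances unless stated otherwise, and $\|\cdot\|_2$ for the Euclidean norm. A segment in the $(p,q)$-plane is \emph{vertical} if $p$ is constant on it.

\section{Distribution Grid Modeling}

The network is a tree rooted at the substation, with positive line resistances and reactances. The DERs are indexed by $\Cc=\{1,\dots,C\}$, with $C\ge2$. They sit at distinct buses of one feeder, meaning that their paths to the substation share a line. DER $n$ injects $\ubf_n=(p_n,q_n)$ in a compact rectangle $\Uc_n$ with nonempty interior, and $\Uc=\prod_n\Uc_n$. The vector $\dbf$ of all demands is constant in time and lies in a compact set $\Dc$. Only the demands $\dbf_\Cc$ at DER buses are metered.

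Write $\vbf=\Vbf(\ubf,\dbf)\in\real^C$ for the DER voltage magnitudes. The linearized model of~\cite{source} is
\begin{equation}\label{eq:lin}
\Vbf(\ubf,\dbf)=\Rbf\pbf+\Xbf\qbf+\hat\vbf(\dbf),
\end{equation}
where $\hat\vbf$ is an affine map onto $\real^C$. The entry $R_{jn}$ (resp.\ $X_{jn}$) is the resistance (resp.\ reactance) shared by the paths of $j$ and $n$. Both matrices are positive definite and have positive entries.

Define $\abf=(\Rbf-\frac{R_{CC}}{X_{CC}}\Xbf)\ebf_C$, so that $a_C=0$. This is the voltage change produced when DER $C$ trades reactive for active power without moving its own voltage. With $\xbf=\Xbf\ebf_C$ and $\emptyset\ne S\subseteq\{1,\dots,C-1\}$, let
$$D_S=\det\begin{bmatrix}\Xbf_{SS}&\abf_S\\ \xbf_S^\top&0\end{bmatrix}.$$

\begin{assumption}\longthmtitle{Non-uniform lines}\label{as:generic}
The DERs can be numbered so that $D_{\{i\}}\ne0$ and $D_{\{1,\dots,i\}}\neq0$ for all $i<C$.
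\end{assumption}

\begin{lemma}\longthmtitle{Genericity}
Assumption~\ref{as:generic} holds if the ratios $R_{jC}/X_{jC}$, $j<C$, are all smaller or all larger than $R_{CC}/X_{CC}$. For every tree and DER placement as above, it holds on an open set of line impedances of full measure.
\end{lemma}
\begin{proof}
Under the ratio condition, $a_1,\dots,a_{C-1}$ have the same strict sign. Let $\mathbf L$ be the inverse of the principal submatrix of $\Xbf$ on $S\cup\{C\}$. It is a Schur complement of a grounded Laplacian, so its off-diagonal entries are nonpositive. Hence the nonzero vector $\Xbf_{SS}^{-1}\xbf_S=-\mathbf L_{SC}/L_{CC}$ is nonnegative, and
$$D_S=-\det(\Xbf_{SS})\,\abf_S^\top\Xbf_{SS}^{-1}\xbf_S\neq0.$$
Now let $C$ be a DER with no DER downstream. Give the line feeding its bus the $R/X$ ratio $2$, and all other lines the ratio $1$. The ratio condition holds, so no $D_S$ vanishes identically as a rational function of the impedances.
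\end{proof}

For nonlinear models we use the following condition.

\begin{assumption}\longthmtitle{Regular power flow}\label{as:ac}
The maps $\Vbf$ and $\partial\Vbf/\partial\ubf$ are continuous on $\Uc\times\Dc$. There is $x_0>0$ such that, throughout this set, every entry of $\partial\Vbf/\partial\qbf$ and every eigenvalue of its symmetric part is at least $x_0$.
\end{assumption}

Model~\eqref{eq:lin} satisfies Assumption~\ref{as:ac}. Without shunts, so does the high-voltage AC solution when $\Uc$ and $\Dc$ are close enough to zero, since its reactive sensitivity at zero injection is $\Xbf$.

\section{Problem Formulation and Proposed Approach}

DER $n$ stores equilibrium functions $\phib_n=(\gamma_n,\xi_n)$ with values in $\Uc_n$, which we also call its \emph{curves}. It applies
\begin{equation}\label{eq:update}
\ubf_n(t+1)=(1-\epsilon)\ubf_n(t)+\epsilon\,\phib_n\big(v_n(t)+\nu_n(t),d_n\big).
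\end{equation}
The \emph{noiseless system}, with $\nub=\mathbf 0$, is the one studied in~\cite{source}. In the \emph{$\sigma$-noisy system}, the sensor errors $\nu_n(t)$ are independent and uniform on $[-\sigma,\sigma]$. We call the curves \emph{simple} if $d_n$ selects, in a Borel way, one of finitely many continuous functions of voltage, each with finitely many affine pieces.

The \emph{operating point} is $\obf(\ubf,\dbf)=(\Vbf(\ubf,\dbf),\ubf,\dbf_\Cc)$. It contains everything that a central controller connected to all DERs would see. A \emph{specification} is an open set $\Sc$ of triples $(\vbf,\ubf,\dbf_\Cc)$. It is \emph{feasible} if for every $\dbf\in\Dc$ some $\ubf\in\Uc$ has $\obf(\ubf,\dbf)\in\Sc$. We then say that $\ubf$ \emph{meets} $\Sc$.

\subsubsection*{Equitable Specifications}
Strict voltage limits at DER buses are specifications. So are equal sharing, $|p_j-p_n|<\eta$, and the condition $|\langle\pbf,\zbf\rangle|<\eta$ for a protected feature $\zbf$ as in~\cite{source}. Under~\eqref{eq:lin}, a \emph{centralized policy} is a Borel map $\pib(\hat\vbf,\dbf_\Cc)\in\Uc$. Every continuous policy gives the feasible specification
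\begin{equation}\label{eq:policy}
\|\ubf-\pib(\vbf-\Rbf\pbf-\Xbf\qbf,\dbf_\Cc)\|<\eta .
\end{equation}

Our approach is to choose finitely many labeled cubes inside $\Sc$. A DER can verify its own coordinates of a cube, but it cannot tell whether the others are using the same cube. We let stability perform that check.

\section{Reach and Limits of Local Control}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\longthmtitle{Universality of local curves}\label{thm:main}
Consider model~\eqref{eq:lin} under Assumption~\ref{as:generic}, and a feasible specification $\Sc$. There is $\epsilon_0>0$ such that the following holds for all but countably many $\epsilon\in(0,\epsilon_0)$. Let $\eta>0$ and $\sigma\in(0,\epsilon^2]$. Let $\mu$ be a law of $(\ubf(0),\dbf)$ on $\Uc\times\Dc$ under which $\ubf(0)$ has a density given $\dbf$. Then there are simple curves with these properties.
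\begin{enumerate}
\item[(a)] For every $\dbf\in\Dc$, the noiseless system has a locally exponentially stable equilibrium that meets $\Sc$. For Lebesgue-almost every $\dbf\in\Dc$, every equilibrium that does not meet $\Sc$ is unstable.
\item[(b)] With $\mu$-probability at least $1-\eta$, the noiseless system converges to an equilibrium that meets $\Sc$.
\item[(c)] For every $\dbf\in\Dc$ and every $\ubf(0)\in\Uc$, the $\sigma$-noisy system almost surely meets $\Sc$ at all sufficiently large times.
\end{enumerate}
\end{theorem}

In (a) and (b) the controllers are deterministic and time invariant, and no probing signal is present at equilibrium.

\begin{corollary}\longthmtitle{Vanishing optimality gap}\label{cor:gap}
Consider model~\eqref{eq:lin} under Assumption~\ref{as:generic}, a law $\mu$ as above, and a continuous cost $f$ on $\Uc\times\Dc$. For every $\eta>0$ there are a step size and simple curves for which the noiseless system satisfies
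$$\mathbb E\limsup_{t\to\infty}f(\ubf(t),\dbf)\le\inf_{\pib}\mathbb E f\big(\pib(\hat\vbf,\dbf_\Cc),\dbf\big)+\eta .$$
\end{corollary}
\begin{proof}
Every policy is an almost sure limit of continuous ones, so some continuous policy is within $\eta/2$ of the infimum. Apply Theorem~\ref{thm:main}(b) to~\eqref{eq:policy} with a small enough tolerance and failure probability. The claim follows because $f$ is bounded and uniformly continuous.
\end{proof}

The corollary covers the voltage cost with equity penalty of~\cite{source}, for any number of protected features. If all variable demands are at DER buses, the benchmark is the full-information OPF.

The next result, proved in Appendix~\ref{app:ac}, needs neither linearity nor non-uniform lines. In exchange, the injections keep fluctuating slightly inside $\Sc$.

\begin{theorem}\longthmtitle{Nonlinear power flow}\label{thm:ac}
Let Assumption~\ref{as:ac} hold and let $\Sc$ be a feasible specification. For every sufficiently small $\epsilon>0$ and every $\sigma\in(0,\epsilon^2]$, there are simple curves with property~(c) of Theorem~\ref{thm:main}.
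\end{theorem}

Our constructions use many equilibria and a small step size. Both features are unavoidable. Under~\eqref{eq:lin}, equilibria correspond to the solutions of
\begin{equation}\label{eq:F}
\Fbf(\vbf):=\vbf-\Rbf\boldsymbol\gamma(\vbf,\dbf_\Cc)-\Xbf\boldsymbol\xi(\vbf,\dbf_\Cc)=\hat\vbf .
\end{equation}
Let $\ell_u$ be the largest range over $\Uc$ of a coordinate of $\Rbf\pbf+\Xbf\qbf$.

\begin{theorem}\longthmtitle{Agreement requires many equilibria}\label{thm:converse}
Consider model~\eqref{eq:lin} with any Borel curves that are Lipschitz in voltage. Let $\dbf$ be random. Suppose that, given $\dbf_\Cc$, the vector $\hat\vbf$ lies in a cube of side $\ell_d$ and has density at most $\ell_0^{-C}$. Set $\Gamma=(\ell_d+2\ell_u)/\ell_0$. Let $\vbf^\star$ be a measurably chosen solution of~\eqref{eq:F}, and assume one of the following.
\begin{enumerate}
\item[(i)] Equation~\eqref{eq:F} has at most $N_{\rm eq}$ solutions for every $\dbf_\Cc$ and $\hat\vbf\in\real^C$. Set $K=N_{\rm eq}(3\Gamma)^C$.
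\item[(ii)] Almost surely, the Jacobian of the noiseless system at the chosen equilibrium has spectral radius at most one. Set $K=(2\Gamma/\epsilon)^C$.
\end{enumerate}
Take $G\ge2$ disjoint groups of DERs. Let $\psi_i$ be a real Borel function of $\dbf_\Cc$ and the equilibrium voltages of group $i$. If a random variable $\tau$ has density at most $\rho$ given $\dbf_\Cc$, then
\begin{equation}\label{eq:converse}
\Prob\Big(\max_{i}|\psi_i-\tau|\le\eta\Big)\le3K^{1/G}(\rho\eta)^{1-1/G}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. For equal sharing of a target $\tau$, take $G=C$ and $\psi_n=p_n$. Success with probability $1/2$ at stable equilibria then requires
$$N_{\rm eq}\ge(18\Gamma)^{-C}(\rho\eta)^{1-C},\qquad \epsilon\le12\Gamma(\rho\eta)^{1-1/C}.$$
For a protected feature, suppose that the active powers $\pbf^{\pi}$ of a policy satisfy $\langle\pbf^\pi,\zbf\rangle=0$, and that $\tau=z_1p_1^\pi$ has bounded conditional density. Take $\psi_1=z_1p_1$ and $\psi_2=-\sum_{n>1}z_np_n$. Then $\Prob(\|\pbf-\pbf^\pi\|\le\eta)=O(\sqrt{N_{\rm eq}\eta})$, uniformly over all curves. A certificate of global asymptotic stability for all $\hat\vbf$ gives $N_{\rm eq}=1$. No such certificate can therefore admit arbitrarily good approximations of this policy, even if it allows non-monotone curves.

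\section{Construction of Equilibrium Functions}\label{sec:construction}

\subsection{Stability as a Test of Agreement}

Assign to each DER $n$ and label $m\in\{1,\dots,M\}$ a gain $\wbf_n^m\in\real^2$. For a label vector $\mbf=(m_1,\dots,m_C)$, let $\Abf(\mbf)$ be the matrix whose $n$-th column is $[\Rbf\ebf_n\ \ \Xbf\ebf_n]\,\wbf_n^{m_n}$.

\begin{proposition}\longthmtitle{Gains that test agreement}\label{prop:test}
Under Assumption~\ref{as:generic}, for every $M$ there are gains such that the spectral radius of $\Ibf-\Abf(\mbf)$ is less than one if $m_1=\dots=m_C$, and greater than one otherwise.
\end{proposition}
\begin{proof}
For small $k,\delta>0$, use gains $\wbf_j=(0,k\kappa_j)$ for $j<C$ and
$$\wbf_C=\frac{\chi}{k}\Big(1,-\frac{R_{CC}}{X_{CC}}\Big)+\Big(0,\frac{4-\delta}{X_{CC}}\Big).$$
Only $\kappa_j$ and $\chi$ will depend on the labels. Let primes denote restriction to the first $C-1$ indices, and let $\Kbf=\diag(\kappa_j)$. Conjugation by $\diag(k\Ibf,1)$ turns $\Abf$ into
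\begin{equation}\label{eq:arrow}
\begin{bmatrix}k\Xbf'\Kbf&\chi\abf'+O(k)\\ \xbf'^\top\Kbf&4-\delta\end{bmatrix}.
\end{equation}

\emph{Large eigenvalues.} As $k\to0$, the characteristic polynomial of~\eqref{eq:arrow} tends to $s^{C-2}(s^2-(4-\delta)s+\Theta)$, where $\Theta=-\chi\sum_{j<C}\kappa_jx_ja_j$. Thus two eigenvalues of $\Ibf-\Abf$ tend to the roots of
$$\lambda^2+(2-\delta)\lambda+(\Theta-3+\delta).$$
Both roots are in the open unit disk if $4-2\delta<\Theta<4-\delta$. If $\Theta>4-\delta$, their product exceeds one. If $\Theta<4-2\delta$, the polynomial is negative at $-1$ and has a root below $-1$.

\emph{Small eigenvalues.} Subtract $ks\Ibf$ from~\eqref{eq:arrow}, multiply the last row by $k$, and divide the first $C-1$ columns by $k$. Expanding by columns shows that $k^{2-C}\det(\Abf-ks\Ibf)\to\chi P_{C-1}(s)$ locally uniformly, where
$$P_i(s)=\sum_{\emptyset\ne S\subseteq\{1,\dots,i\}}(-s)^{i-|S|}D_S\prod_{j\in S}\kappa_j .$$
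Following the inductive method of Fisher and Fuller~\cite{fisher}, we choose nonzero $\kappa_i$ so that $P_i$ has degree $i-1$ and all its roots have positive real part. Take $\kappa_1=1$. For $i>1$ we have $P_i=-sP_{i-1}+\kappa_iQ_i$, where $\deg Q_i\le i-1$ and $Q_i(0)=\kappa_1\cdots\kappa_{i-1}D_{\{1,\dots,i\}}\ne0$. For small $\kappa_i$ the degree is $i-1$, and $i-2$ roots stay near those of $P_{i-1}$. The remaining root is $\kappa_iQ_i(0)/P_{i-1}(0)+O(\kappa_i^2)$, which is positive for one sign of $\kappa_i$.

Call the result $\boldsymbol\kappa^0$. The root property persists near $\boldsymbol\kappa^0$. Since $D_{\{j\}}=-x_ja_j$, each $x_ja_j$ is nonzero. Moreover $\vartheta=\sum_j\kappa_j^0x_ja_j\neq0$, because it is the leading coefficient of $P_{C-1}$ up to sign.

\emph{Labels.} For small $\beta>0$, set
$$\kappa_j^m=\kappa_j^0+\frac{\beta C^m}{x_ja_j},\qquad
\chi^m=-\frac{4-3\delta/2}{\vartheta+\beta(C-1)C^m},$$
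where $C^m$ is the $m$-th power of $C$. Then
$$\Theta(\mbf)=\Big(4-\frac{3\delta}{2}\Big)\frac{\vartheta+\beta\sum_{j<C}C^{m_j}}{\vartheta+\beta(C-1)C^{m_C}} .$$
The last fraction equals one exactly when all labels agree. Indeed, one $m_j>m_C$ already makes the sum exceed $(C-1)C^{m_C}$, and otherwise each term is at most $C^{m_C}$. With $\beta$ fixed, choose $\delta$ so small that $\Theta(\mbf)\notin[4-2\delta,4-\delta]$ for all the finitely many nonconstant $\mbf$. For small $k$, these label vectors give spectral radius greater than one.

For constant $\mbf$, the two large eigenvalues are stable. By Hurwitz's theorem, the other $C-2$ eigenvalues of $\Ibf-\Abf$ are $1-k(s_i+o(1))$, where the $s_i$ are the roots of $P_{C-1}$. They lie in the open unit disk for small $k$.
\end{proof}

No such test exists for $M\ge2$ on a network with uniform lines. There $\Abf=\Xbf\Kbf$ with $\Kbf$ diagonal, and stability means $0\prec\Kbf\prec2\Xbf^{-1}$. Given two stable labels, either their matrices are ordered and every mixture is stable, or their entrywise minimum is a stable mixture.

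\subsection{Windows}

The rest of this section uses only Assumption~\ref{as:ac}. Since $\Sc$ is open, each $\dbf$ admits an injection in the interior of $\Uc$ that meets $\Sc$. By compactness of $\Dc$, there are points $\bar\obf^m=(\bar\vbf^m,\bar\ubf^m,\bar\dbf^m)$ and radii $r_m>0$, $m=1,\dots,M$, such that:
\begin{itemize}
\item the open balls of radius $2r_m$ about $\bar\obf^m$ and $\bar\ubf^m$ lie in $\Sc$ and $\Uc$, respectively;
\item every $\dbf\in\Dc$ has a label $m$ with $\|\obf(\bar\ubf^m,\dbf)-\bar\obf^m\|<r_m$.
\end{itemize}
Let $r=\min_mr_m$. We will choose widths $0<h_m\le h$ and a spacing $g>0$ with
\begin{equation}\label{eq:hg}
h<\frac{x_0r}{8C},\qquad g<\min\Big\{\frac r2,\frac{x_0r}{\sqrt C}\Big\}.
\end{equation}
These parameters are fixed before $\epsilon$, which is then taken small in terms of them, uniformly in $\dbf$.

DER $n$ uses label $m$ if $\|d_n-\bar d_n^m\|<r_m$. For each label that it uses, and each $c\in g(\mathbb Z+m/M)$ with $|c-\bar v_n^m|\le r_m+g$, it has the \emph{window} $(c-\epsilon h_m,c+\epsilon h_m)$ with label $m$. On that window its curves will stay within $r/2$ of $\bar\ubf_n^m$. Distinct centers are at least $g/M$ apart, and voltages move by $O(\epsilon)$ per step. Hence the windows of a DER are disjoint, and its voltage cannot pass from one to another in a single step.

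A DER is \emph{free} if its voltage is in none of its windows. A \emph{box} is a product of one window for each DER. It is \emph{pure} if all its labels agree, and \emph{mixed} otherwise. Balls in the maximum norm are products over the DERs, so we have the following fact.
\begin{itemize}
\item[(P)] If $\vbf$ is in the closure of a pure box with label $m$ and $\|\ubf-\bar\ubf^m\|<2r$, then $(\vbf,\ubf,\dbf_\Cc)\in\Sc$.
\end{itemize}

Every $\dbf\in\Dc$ has a pure \emph{target box}, with some label $m$ and center $\cbf$, such that $\|\cbf-\Vbf(\bar\ubf^m,\dbf)\|\le g$. The map $\qbf\mapsto\Vbf(\bar\pbf^m,\qbf,\dbf)-\cbf$ is strongly monotone with modulus $x_0$. By~\eqref{eq:hg}, it points outward on the Euclidean sphere of radius $r$ about $\bar\qbf^m$, so it vanishes inside. This gives $\ubf^\dagger=(\bar\pbf^m,\qbf^\dagger)$ with
$$\Vbf(\ubf^\dagger,\dbf)=\cbf,\qquad\|\ubf^\dagger-\bar\ubf^m\|\le r.$$

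\subsection{Search Between the Windows}

Fix a compact interval that contains all windows and all attainable voltages with margin one. The curves are constant beyond it. Removing the windows of a DER from this interval leaves its \emph{gaps}. Let $0<\sigma\le\epsilon^2$. Simple curves are \emph{rich} if the following conditions hold.
\begin{itemize}
\item[(R1)] The image of every interval of length $\sigma$ in a gap is $\epsilon^2/2$-dense in $\Uc_n$.
\item[(R2)] Each window with label $m$ is flanked by two closed intervals of positive length in the gaps, called \emph{guards}. The image of a guard stays within $3r/2$ of $\bar\ubf_n^m$. It also comes within $\epsilon^2/2$ of every point of some vertical segment of length $r/2$ in $\Uc_n$.
\end{itemize}
Continuous piecewise affine curves on the windows can always be extended to rich ones.

As a proof device we also use the \emph{ideal process}. It follows the noiseless rule, except that a free DER replaces $\phib_n$ by a fresh uniform draw from $\Uc_n$.

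A time is \emph{restless} if some DER is free. In the noisy system we also call it restless if some DER has an entire guard within $\sigma$ of its voltage. A \emph{trap} is a set of injections that is invariant under~\eqref{eq:update} whenever $\|\nub\|\le\epsilon^2$, contains the closed ball of radius $\epsilon^3$ about $\ubf^\dagger$, and satisfies $\|\vbf-\cbf\|\le\epsilon h_m/2$. No time spent in a trap is restless.

\begin{lemma}\longthmtitle{The search ends}\label{lem:search}
Let $\epsilon$ be small, fix $\dbf$, and suppose that a trap exists. From every initial condition, the ideal process almost surely has finitely many restless times. The same holds for the $\sigma$-noisy system with rich curves. In both cases, $\vbf(t)$ eventually stays in one box.
\end{lemma}
\begin{proof}
Call the vector multiplying $\epsilon$ in~\eqref{eq:update} the \emph{command}. Given the past, the commands of different DERs are independent. There is $\varpi>0$ such that a free DER issues a command within $\epsilon^2$ of any prescribed point of $\Uc_n$ with probability at least $\varpi$. This is clear for the ideal process. In the noisy system, one of $[v_n-\sigma,v_n]$ and $[v_n,v_n+\sigma]$ lies in a gap, and the claim follows from (R1) and Lipschitz continuity. By (R2), a DER with an entire guard in reach has the same property along a vertical segment of length $r/2$.

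\emph{Avoiding the windows.} Fix all commands but one, and let that one run along a vertical segment of length $r/2$. Each $v_n(t+1)$ increases at rate at least $\epsilon x_0$ and moves by $O(\epsilon)$. It therefore comes within $2\epsilon h$ of at most one window center, and does so on a subsegment of length at most $4h/x_0$. By~\eqref{eq:hg}, some point of the segment avoids all $C$ subsegments. Call such a point \emph{safe}. Command errors of size $\epsilon^2$ move the voltages by $O(\epsilon^3)$, so a safe choice leaves all DERs free despite these errors.

\emph{Reaching the trap.} At a restless time, condition on the commands of all DERs except one that causes the restlessness. With probability at least $\varpi$, all DERs are free at the next step.

From then on, prescribe the command $\ubf^\dagger$, with its $q_1$ coordinate shifted by a safe amount. Take the shift in $[0,r/2]$ if $q_1\le q_1^\dagger$, and in $[-r/2,0]$ otherwise. Each such command is realized to within $\epsilon^2$ with probability at least $\varpi^C$. All DERs then stay free, and $E=\|\ubf-\ubf^\dagger\|$ obeys
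$$E(t+1)\le\max\{(1-\epsilon)E(t),\epsilon r/2\}+\epsilon^3.$$
By induction, after $i$ such steps
$$E\le\max\{(1-\epsilon)^i\operatorname{diam}\Uc,\ \epsilon r/2\}+\epsilon^2.$$
Hence $E\le\epsilon r$ after a fixed number of steps. The command $\ubf^\dagger-(1-\epsilon)(\ubf-\ubf^\dagger)/\epsilon$ then lies in $\Uc$. Realizing it to within $\epsilon^2$ puts $\ubf$ in the trap.

Thus from every restless time the trap is entered within a fixed number of steps, with probability bounded away from zero. By the strong Markov property, infinitely many restless times have probability zero.
\end{proof}

\section{Case Study}

We give an example that can be checked by hand. Two DERs lie on a path whose sections have impedances $1+\mathrm i$ and $2+\mathrm i$, so
$$\Rbf=\begin{bmatrix}1&1\\1&3\end{bmatrix},\qquad \Xbf=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$
For $m\ge1$, take $\wbf_1^m=(0,2^{-m-1})$ and $\wbf_2^m=(12\cdot2^m-3,\ 6-18\cdot2^m)$. Then
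$$\tr\Abf=3+2^{-m_1-1},\qquad\det\Abf=3\cdot2^{m_2-m_1}.$$
The matrix $\Ibf-\Abf$ is Schur stable exactly when $\max\{0,2\tr\Abf-4\}<\det\Abf<\tr\Abf$. This holds if $m_1=m_2$. If $m_2>m_1$, the determinant is at least $6$, and if $m_2<m_1$, it is at most $3/2$. Every disagreement is therefore unstable, for any number of labels.

Now let $\Uc_n=[0,\bar p]\times[-\bar p,\bar p]$, so that $\ell_u=10\bar p$. Fix $\dbf_\Cc$ and place an unmetered load at the midpoint of each section. These two loads move $\hat\vbf$ in all directions, and we take $\hat\vbf$ uniform on a square of side $10\bar p$. Ask both DERs to inject the same active power $\tau$, which falls affinely from $\bar p$ to $0$ as $\hat v_2$ crosses its range.

Here $\Gamma=3$ and $\rho=1/\bar p$. By~\eqref{eq:converse}, every design with a unique equilibrium attains accuracy $\eta$ with probability at most $27\sqrt{\eta/\bar p}$. By Theorem~\ref{thm:main}, for every $\eta>0$ there are simple curves that attain it with probability arbitrarily close to one.

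\section{Conclusions}

On generic linearized feeders with constant loads, non-monotone local curves can approach the steady-state performance of any centralized controller with the same sensors. Under sufficiently rich unmetered loads, designs with a unique equilibrium cannot do so for equitable dispatches that respond to those loads. Dropping monotonicity while keeping global asymptotic stability therefore cannot close the gap.

The curves built here are not proposed for deployment. They are very steep and need fine voltage resolution, and those of Theorem~\ref{thm:main} rely on an accurate model. The search can be extremely long and respects only the injection limits while it lasts. Natural next questions are the best accuracy attainable within a given settling time, and whether training can find useful designs with a few labels.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

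\emph{Step 1: Curves on the windows.}
Take the gains of Proposition~\ref{prop:test}. Set all $h_m=h$, where $h$ satisfies~\eqref{eq:hg} and $h\max_{n,m}\|\wbf_n^m\|\le r/2$. On a window with label $m$ and center $c$, let
$$\phib_n(v,d_n)=\bar\ubf_n^m-\wbf_n^m(v-c)/\epsilon .$$
Consider a box with labels $\mbf$ and center $\cbf$, and put $\ybf=(\vbf-\cbf)/\epsilon$. While the voltages and their readings lie in the box, \eqref{eq:lin} and~\eqref{eq:update} give
\begin{equation}\label{eq:box}
\ybf(t+1)=\Tbf\ybf(t)+\bbf-\Abf(\mbf)\nub(t)/\epsilon,
\end{equation}
where $\Tbf=(1-\epsilon)\Ibf-\Abf(\mbf)$ and $\bbf$ is constant. For small $\epsilon$, the matrix $\Tbf$ is Schur stable on pure boxes and has spectral radius greater than one on mixed boxes.

In the target box, $\bbf=\Vbf(\bar\ubf^m,\dbf)-\cbf$, so $\|\bbf\|\le g$. For each label choose a norm in which $\Tbf$ is a contraction, uniformly for small $\epsilon$. Choose a ball of this norm, centered at zero, inside $\{\|\ybf\|\le h/2\}$. For small $g$ and then small $\epsilon$, that ball is invariant under~\eqref{eq:box} whenever $\|\nub\|\le\epsilon^2$. The injections whose $\ybf$ lies in it form a trap. Without noise it contains a fixed point, which meets $\Sc$ by (P). The Jacobian in the variable $\ubf$ has the eigenvalues of $\Tbf$ together with $1-\epsilon$. This proves the first claim of (a), whatever the curves are on the gaps.

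\emph{Step 2: Rich curves satisfy (c).}
We first show that the noisy system almost surely does not stay in a mixed box forever. Let $\mathbf l^*\Tbf=\lambda\mathbf l^*$ with $|\lambda|>1$ and $l_n\ne0$ for some $n$. The quantity $\zeta=\mathbf l^*(\ybf+\bbf/(\lambda-1))$ is bounded on the box. Call the noise \emph{inward} if each component points weakly toward the center of its window. Inward noise keeps the readings in the box, and then
$$\zeta(t+1)=\lambda\zeta(t)-(1-\epsilon-\lambda)\,\mathbf l^*\nub(t)/\epsilon .$$
Compare the inward noises $\mathbf 0$ and $\pm\sigma\ebf_n$. One of the two gives $|\zeta(t+1)|\ge c_0$, with $c_0>0$ independent of the state. Take inward noise within $\sigma'$ of that value, followed by inward noises of size at most $\sigma'$. For small fixed $\sigma'$, we get $|\zeta(t+1+i)|\ge c_0|\lambda|^i/2$ until the box is left. The box is thus left within a bounded time with probability bounded below, and hence almost surely.

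By Lemma~\ref{lem:search}, the voltage eventually stays in a pure box, with label $m$ say, and all readings stay in its windows or their guards. All commands are then within $3r/2$ of $\bar\ubf^m$. So eventually $\|\ubf(t)-\bar\ubf^m\|<2r$, and (P) applies.

\emph{Step 3: The ideal process.}
We exclude the values of $\epsilon$ for which either of the following occurs:
\begin{itemize}
\item $(1-\epsilon)\Ibf-\Abf$ is singular, where $\Abf$ is some $\Abf(\mbf)$ with any set of its columns replaced by zero;
\item $\ebf_n^\top((1-\epsilon)\Ibf-\Abf(\mbf))^i\Xbf\ebf_j=0$ for some $n,j,\mbf$ and $i\ge0$.
\end{itemize}
The last expression is a polynomial in $\epsilon$ with leading coefficient $\pm X_{nj}\neq0$. So only countably many values are excluded.

Run the ideal process under $\mu$, and condition on $\dbf$. An \emph{itinerary} records, for each DER and each time before $t$, either its window or the fact that it is free. There are finitely many itineraries. On each of them, $\vbf(t)$ is an affine function of $\vbf(0)$ and the draws, and the coefficient of $\vbf(0)$ is invertible. Since $\vbf(0)$ has a density, so does $\vbf(t)$.

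Next, if DER $n$ is free at a time $s<t$, then almost surely $v_n(t)\ne v_n(s)$. To see this, fix an itinerary, and let $s'\in[s,t)$ be the last time at which some DER $j$ is free. Strictly between $s'$ and $t$ the voltage stays in one box. Hence the reactive draw of DER $j$ at time $s'$ enters $v_n(t)-v_n(s)$ with coefficient $\epsilon\,\ebf_n^\top\Tbf^{t-1-s'}\Xbf\ebf_j\ne0$.

For each box, consider the points whose noiseless orbit under~\eqref{eq:box} never leaves it. For a mixed box, they lie in the proper affine subspace $\zeta=0$. For a pure box they form a convex set, whose boundary is null. Let $Z_\dbf$ be the union of the interiors of these convex sets over the pure boxes. Lemma~\ref{lem:search} and the existence of densities give $\Prob(\vbf(t)\in Z_\dbf)\to1$. Averaging over $\dbf$, fix a horizon $H$ with
$$\Prob(\vbf(H)\notin Z_\dbf)<\eta/4.$$
Once $\vbf\in Z_\dbf$, the noiseless system converges to an equilibrium in the closure of a pure box, for any continuous extension of the curves to the gaps. That equilibrium meets $\Sc$ by (P).

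\emph{Step 4: Replacing the draws by fixed curves.}
For each DER and each set of labels that it may use, cut the gaps into bins with lengths in $[\Delta/2,\Delta]$. A bin adjacent to a window is a guard. On it, the curves start from their value at the edge of the window and move vertically by $r/2$. On the central fraction $1-\Delta$ of every other bin, called its \emph{plateau}, they equal an independent uniform point of $\Uc_n$. Interpolate affinely on the rest. The part of the gaps outside the plateaus has measure $O(\Delta)$.

Run the noiseless system with these random curves, and reveal each plateau value when it is first read. The trajectory can be coupled with the ideal process as long as every free DER reads a plateau that it has not read before. For the coupling to fail before time $H$, the ideal process must have some $v_n(t)$ in a set of measure $O(\Delta)$, or $|v_n(t)-v_n(s)|\le\Delta$ with $n$ free at $s<t$. By Step~3 and dominated convergence, this has probability tending to zero with $\Delta$.

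For small $\Delta$, the expectation over the curves of $\mu(\vbf(H)\notin Z_\dbf)$ is therefore below $\eta/2$. By Markov's inequality, this quantity is below $\eta$ with probability greater than $1/2$. Also, every interval of length $\sigma$ in a gap contains one of finitely many fixed intervals, and the number of plateaus in each of those tends to infinity. So with probability tending to one, (R1) holds with $\epsilon^2/4$ in place of $\epsilon^2/2$. Fix a realization with both properties. It satisfies (b) and (c).

These properties survive any sufficiently small uniform change of the curves on the gaps that keeps them simple. Indeed, (R1) and (R2) hold with slack, $\vbf(H)$ depends continuously on the curves, and $Z_\dbf$ is open, so Fatou's lemma applies.

\emph{Step 5: Destabilizing the other equilibria.}
Cut the gaps into intervals on which the curves vary very little. On each, replace the curves by a path in $\Uc_n$ with the same endpoints, made of one horizontal move, one vertical move, and short back-and-forth moves parallel to an axis. For every large $\Lambda$, the number and size of the latter can be chosen so that the path is traversed with
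$$|R_{nn}\gamma_n'+X_{nn}\xi_n'|=2^n\Lambda$$
on every piece. The uniform change can be made as small as Step~4 requires, independently of $\Lambda$.

Consider an equilibrium at which no voltage is a breakpoint or a window endpoint. The voltage dynamics are affine near it, with matrix $(1-\epsilon)\Ibf+\epsilon(\Rbf\diag\boldsymbol\gamma'+\Xbf\diag\boldsymbol\xi')$. If some DER is free, the trace equals $\epsilon\Lambda\sum_{n\text{ free}}\pm2^n$ plus a term bounded independently of $\Lambda$. The sum has absolute value at least $2$. For large $\Lambda$ the trace exceeds $C$ in absolute value, so the equilibrium is unstable. If no DER is free, the equilibrium either lies in a mixed box and is unstable, or lies in a pure box and meets $\Sc$.

The remaining equilibria require $\hat\vbf$ to lie in the image of finitely many hyperplanes under one of finitely many Lipschitz maps $\Fbf$. This is a null set. Since $\hat\vbf(\cdot)$ is affine and onto, the corresponding loads form a null set too. This proves (a).\hfill$\square$

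\section{Proof of Theorem~\ref{thm:ac}}\label{app:ac}

Here a label is encoded in the size of a small fluctuation. Let $x_1$ bound $\|\partial\Vbf/\partial\ubf\|_2$, and set $k_0=x_0/x_1^2$. Every average $\bar\Xbf$ of matrices $\partial\Vbf/\partial\qbf$ satisfies
$$\|\Ibf-k_0\bar\Xbf\|_2^2\le1-x_0^2/x_1^2<1.$$
Choose a small $\theta\in(0,1)$, depending only on $x_0,x_1,C$, and let $\varrho=\min\{1/2,x_0\theta/5\}$. Choose $h$ and $g$ satisfying~\eqref{eq:hg}, with $(k_0+1)h\le r/2$, $h_m=\varrho^mh$, and $g\le\theta h_M$. Take $\epsilon\le\theta\min\{1,h_M/(2k_0)\}$ and small enough for Section~\ref{sec:construction}.

Let $W$ be a triangular wave with period $\sigma$ and range $[-1,1]$. On a window with label $m$ and center $c$, put
$$\phib_n(v,d_n)=\bar\ubf_n^m+\big(0,\ -k_0(v-c)/\epsilon+\theta h_mW(v)\big).$$
Extend these curves to rich ones.

\emph{A trap exists.} For the target box, let $\ybf=(\vbf-\cbf)/\epsilon$. Consider the injections with $\|\ybf\|_2\le h_m/2$ and $\|\pbf-\bar\pbf^m\|_2\le\theta h_m$. For small $\epsilon$ they include the ball of radius $\epsilon^3$ about $\ubf^\dagger$, and all their readings lie in the box. The update contracts $\pbf-\bar\pbf^m$. Strong monotonicity in $\qbf$ gives
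$$x_0\|\qbf-\bar\qbf^m\|_2\le\epsilon\|\ybf\|_2+\sqrt C g+x_1\|\pbf-\bar\pbf^m\|_2,$$
so $\|\ubf-\bar\ubf^m\|_2=O(\theta h_m)$. Also $k_0\sigma/\epsilon\le\theta h_M/2$. Integrating the Jacobian along one step yields
$$\ybf(t+1)=(\Ibf-k_0\bar\Xbf)\ybf(t)+O(\theta h_m),$$
with a constant depending only on $x_0,x_1,C$. For small $\theta$ the set is invariant, and hence a trap.

\emph{Mixed boxes are left.} In a mixed box, take DERs $j$ and $n$ with labels $m<m'$. Condition on the commands of all DERs other than $j$. The inward half of the noise range of $j$ lies in its window and covers one period of $W$. So each of the events ``inward noise and $W\ge1/2$'' and ``inward noise and $W\le-1/2$'' has probability $1/8$.

Commands from these two events have the same active part, and their reactive parts differ by at least $\theta h_m-k_0\sigma/\epsilon\ge\theta h_m/2$. The resulting values of $v_n(t+1)$ differ by at least $\epsilon x_0\theta h_m/2>2\epsilon h_{m'}$, which is the width of the window of $n$. Hence on at least one of the two events $v_n$ leaves its window. The box is left with probability at least $1/8$ at each step.

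By Lemma~\ref{lem:search}, the voltage almost surely ends in a pure box, with all readings in its windows or their guards. The conclusion follows from (P), as in Step~2 of Appendix~\ref{app:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We use two standard results. The area formula~\cite{evans} states that a Lipschitz map $\Fbf:\real^C\to\real^C$ with Jacobian determinant $J$ satisfies
$$\int_E|J|=\int\#\big(E\cap\Fbf^{-1}(\ybf)\big)\,d\ybf$$
for every Borel set $E$. Auerbach's lemma~\cite{lt} states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

Condition on $\dbf_\Cc$ throughout. Then $\vbf^\star$ lies in a cube $I=\prod_nI_n$ of side $\ell_d+\ell_u$, and $\Fbf(I)$ lies in a cube of side $\ell_d+2\ell_u$. For Borel $E\subseteq I$,
\begin{equation}\label{eq:area}
\Prob(\vbf^\star\in E)\le\Prob(\hat\vbf\in\Fbf(E))\le\ell_0^{-C}\int_E|J| .
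\end{equation}
We claim that the law of $\vbf^\star$ is at most $K$ times a product probability measure $\alpha$ on $I$.

In case (ii), the voltage dynamics have Jacobian $\Ibf-\epsilon D\Fbf$. So $\vbf^\star$ almost surely lies in the set where $|J|\le(2/\epsilon)^C$. The claim follows from~\eqref{eq:area}, with $\alpha$ uniform.

In case (i), the area formula gives $\int_I|J|\le N_{\rm eq}(\ell_d+2\ell_u)^C$. The $n$-th column of $D\Fbf$ is $\ebf_n-\gamma_n'\Rbf\ebf_n-\xi_n'\Xbf\ebf_n$. Hence $J$ belongs to the tensor product of the spaces $\operatorname{span}\{1,\gamma_n',\xi_n'\}\subset L^1(I_n)$, each of dimension at most three. Take Auerbach bases $\{b_{n,i}\}_i$ of these spaces. By the Hahn--Banach theorem, each coordinate functional is integration against a function bounded by one. Every coefficient of $J$ in the product basis is therefore at most $\int_I|J|$ in absolute value. Thus, almost everywhere on $I$,
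$$|J(\vbf)|\le\Big(\int_I|J|\Big)\prod_n\sum_i|b_{n,i}(v_n)| .$$
Each factor of the product has integral at most three. Normalizing the factors and using~\eqref{eq:area} proves the claim.

For $l\in\mathbb Z$, let $E_l$ be the event that $\tau\in[l\eta,(l+1)\eta)$ and $\max_i|\psi_i-\tau|\le\eta$. Let $\alpha_{il}$ be the $\alpha$-probability that $\psi_i\in[(l-1)\eta,(l+2)\eta)$, so that $\sum_l\alpha_{il}=3$. The $\psi_i$ are independent under $\alpha$, so $\Prob(E_l)\le K\prod_i\alpha_{il}$. Also $\Prob(E_l)\le\rho\eta$. Combining the two bounds and using the arithmetic--geometric mean inequality gives
$$\Prob(E_l)\le(\rho\eta)^{1-1/G}K^{1/G}\,\frac1G\sum_{i=1}^G\alpha_{il}.$$
Summing over $l$ and averaging over $\dbf_\Cc$ yields~\eqref{eq:converse}.\hfill$\square$

\end{document}
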